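# How robust can transport be? A square-root law in the logarithm of the number of anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

Routing transport through a few anchor points is meant to protect a transport plan from outliers and noise. We ask how much protection is possible. The data are finitely supported in a Euclidean ball of diameter one, the cost is quadratic, and a method must come within $\varepsilon$ of the best plan with $k$ anchors. We give one such method whose plan changes little under a fraction of outliers of order $\varepsilon/\sqrt{\log k}$. We give a second whose plan changes little under noise of the same order. Both guarantees are independent of the dimension and the number of points, and both hold in expectation for randomized versions that use $k^{O(1/\varepsilon)}$ anchors. For small $\varepsilon$, dimension at least $\log k$, and $k$ at least a fixed power of $1/\varepsilon$, no method does substantially better. The noise level is optimal up to a constant, and the outlier level is optimal up to a factor $\sqrt{\log(\varepsilon^{-1}\log k)}$. For ordinary optimal transport in $\mathbb R^d$ and fixed small $\varepsilon$, the best possible tolerance to outliers is $d^{-1/2+o(1)}$.

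## 1. Introduction

Optimal transport (OT) aligns two datasets by moving mass between them at least cost. In domain adaptation and related tasks, the object that gets used is the transport plan, and the optimal plan can change completely when a few points change. Forrow et al. (2019) proposed to regularize the plan by passing it through $k$ anchors. Lin, Azabou and Dyer (2021) introduced latent optimal transport (LOT), in which the source and the target have their own anchors, with robustness as a main goal. They measured how far the plan moves when the data are perturbed, and found that it moves less than the OT plan. Their theory concerns the value of the objective and does not bound this movement.

The independent coupling is very stable and aligns nothing, so stability must be weighed against accuracy. This leads to the question studied here: *among all methods that are nearly as accurate as the best $k$-anchor plan, how stable can the plan be?*

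Existing theory gives a partial answer. An entropic plan at temperature of order $\varepsilon/\log k$ is within $\varepsilon$ of every $k$-anchor plan. By Eckstein and Nutz (2022), it tolerates perturbations of the order of its temperature. To our knowledge, this was the best available guarantee, and it was not known whether any dependence on $k$ or on the dimension is necessary. We show that the correct scale is $\varepsilon/\sqrt{\log k}$, up to the logarithmic factor stated in the abstract.

Our contributions are as follows. (i) We show that a suitably tuned and rounded unbalanced Sinkhorn plan tolerates a fraction $\varepsilon/\sqrt{\log k}$ of outliers, for any cost with values in $[0,1]$ (Theorem 1). (ii) For the quadratic cost on a ball, we construct a plan that is $O(\sqrt{\log k}/\varepsilon)$-Lipschitz in a distance that accounts for moving and reweighting points (Theorem 2). (iii) For this cost, we route both plans through $k^{O(1/\varepsilon)}$ random anchors while keeping their tolerances (Theorem 3). (iv) We prove lower bounds for all methods, including randomized methods with any number of anchors and unlimited computation (Theorem 4). They match (ii) and nearly match (i) when $\varepsilon$ is small, $d\ge\log k$ and $k\ge\varepsilon^{-C}$.

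## 2. Background

**Optimal transport:** Let $B\subset\mathbb R^d$ be the closed ball of radius $1/2$ about the origin. The source and target are finitely supported probability measures on $B$,
$$\mu=\sum_i a_i\delta_{x_i},\qquad \nu=\sum_j b_j\delta_{y_j}.$$
A plan is a nonnegative matrix $P$ with row sums $a$ and column sums $b$. We also view it as a measure on $B\times B$. Its cost is $\operatorname{cost}(P)=\sum_{ij}P_{ij}|x_i-y_j|^2$, and $\mathrm{OT}(\mu,\nu)$ is the least cost of a plan.

**Transport through anchors:** A plan has *transport rank* at most $k$ if it is a mixture of $k$ product probability measures, one for each anchor. Let $\mathrm{OT}_k(\mu,\nu)$ be the infimum of the cost over such plans, and put $\mathrm{OT}_\infty=\mathrm{OT}$. A LOT plan with $k_x$ source anchors and $k_y$ target anchors has transport rank at most $\min(k_x,k_y)$. Hence $\mathrm{OT}_k$ is at most the cost of every LOT plan that has $k$ anchors on either side.

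**Measuring perturbations:** We write $W_p$ for the $p$-Wasserstein distance and $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure. Replacing a fraction $t$ of the points changes a measure by at most $2t$ in $\|\cdot\|_1$. To treat moving and reweighting together, define
$$\mathsf H^2(\mu,\mu')=\inf\sum_i\Big[\big(\sqrt{a_i}-\sqrt{a_i'}\big)^2+\sqrt{a_ia_i'}\,|x_i-x_i'|^2\Big].\tag{1}$$
The infimum is over all representations $\mu=\sum_ia_i\delta_{x_i}$ and $\mu'=\sum_ia_i'\delta_{x_i'}$ with a common finite index set and positive weights. Points may be repeated. We use the same definition on $B\times B$.

On these sets, $\mathsf H$ agrees up to constants with the Hellinger–Kantorovich distance (Liero et al., 2018), although we use only (1). The definition and the Cauchy–Schwarz inequality give $W_1\le3\mathsf H\le3W_2$. Also $W_1\le\|\cdot\|_1$. The notation $\lesssim$ hides universal constants.

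## 3. Robust Transport Rules

### 3.1 Motivation

Consider a long chain in which each source point is close to two consecutive target points. Moving one target from one end of the chain to the other reverses every assignment. A robust plan must let the resulting imbalance leak away before it travels far. Relaxing the marginal constraints does this.

Noise causes a different problem. A small displacement can break a tie between two distant targets. We counter this by letting each point be displaced in a way that opposes changes in its mean destination.

### 3.2 Problem formulation

Throughout, $0<\varepsilon\le1$ and $k\in\{2,3,\dots,\infty\}$.

**Definition 1.** A *rule* assigns a plan $P(\mu,\nu)$ to each pair of measures. It may use a random seed, which is the same for all inputs. The rule is *$(k,\varepsilon)$-accurate* if, for all $\mu$ and $\nu$,
$$\mathbb E\operatorname{cost}(P(\mu,\nu))\le\mathrm{OT}_k(\mu,\nu)+\varepsilon .$$

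**Definition 2.** Write $P=P(\mu,\nu)$ and $P'=P(\mu',\nu')$. The *outlier modulus* and *noise modulus* of a rule are
$$\omega_{\rm out}(\delta)=\sup\big\{\mathbb E\,W_1(P,P'):\ \|\mu-\mu'\|_1+\|\nu-\nu'\|_1\le\delta\big\},$$
$$\omega_{\rm noise}(\delta)=\sup\big\{\mathbb E\,W_1(P,P'):\ W_2(\mu,\mu')+W_2(\nu,\nu')\le\delta\big\}.$$
Given a threshold $\zeta>0$, the corresponding *tolerance* is the supremum of the $\delta$ for which the modulus is at most $\zeta$.

### 3.3 Algorithm

Set
$$M=\min\{\log k,\ d\log(9/\varepsilon)\},\qquad L=\frac{\sqrt M}{\varepsilon},\qquad \eta=\frac{\varepsilon}{8M},\qquad\tau=\frac{200}{\varepsilon},\qquad\theta=e^{-4/\tau}.$$

***(1) Restoring the marginals:*** For a nonnegative matrix $S$, define $\operatorname{Round}(S)$ as in Altschuler et al. (2017). First, scale down each row whose sum exceeds $a_i$ so that it sums to $a_i$. Then do the same for the columns, using $b_j$. Finally, add $pq^{\top}/\|p\|_1$, where $p$ and $q$ are the remaining row and column deficits. Nothing is added if they vanish. The result is a plan.

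***(2) A rule for outliers:*** For a matrix $\mathbf C$ with entries in $[0,1]$, solve
$$Q_{ij}=a_ib_j\,e^{(f_i+g_j-\mathbf C_{ij})/\eta},\qquad\sum_jQ_{ij}=a_ie^{-f_i/\tau},\qquad\sum_iQ_{ij}=b_je^{-g_j/\tau}.\tag{2}$$
These are the optimality conditions of unbalanced entropic OT (Chizat et al., 2018). **Rule A** takes $\mathbf C_{ij}=|x_i-y_j|^2$ and returns $\operatorname{Round}(\theta Q)$.

The potentials can be computed by alternating the update
$$f_i\leftarrow-\frac{\tau\eta}{\tau+\eta}\log\sum_jb_je^{(g_j-\mathbf C_{ij})/\eta}$$
with its analogue for $g$. Each update contracts the supremum norm by a factor $\tau/(\tau+\eta)$. Our theorems concern the exact solution.

***(3) A rule for noise:*** Introduce displaced points $u_i,v_j\in\mathbb R^d$, and put
$$Q_{ij}=a_ib_j\exp\frac{f_i+g_j-1+|u_i+v_j|^2}{\eta}.$$
Maximize over $(f,g,u,v)$ the strictly concave function
$$-\tau\sum_ia_i\big(e^{-f_i/\tau}+|u_i-x_i|^2\big)-\tau\sum_jb_j\big(e^{-g_j/\tau}+|v_j-y_j|^2\big)-\eta\sum_{ij}Q_{ij}.\tag{3}$$
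**Rule B** returns $\operatorname{Round}(\theta Q)$. The costs $1-|x+y|^2$ and $|x-y|^2$ differ by a function of $x$ plus a function of $y$, so they rank plans identically. Using the first makes (3) concave.

***(4) Sampling the anchors:*** Start from either rule, with $u=x$ and $v=y$ for Rule A. Let $G_{ij}$ be the Gaussian density with mean $(u_i+v_j)/2$ and covariance $(\eta/8)I$. Define
$$J_{ij}(z)=Q_{ij}G_{ij}(z),\qquad \rho(z)=\frac{\sum_{ij}J_{ij}(z)}{\|Q\|_1},\qquad J(i,j\mid z)=\frac{J_{ij}(z)}{\sum_{i'j'}J_{i'j'}(z)}.$$
Draw $K=\lceil(64/\varepsilon)^2e^{8/\eta}\rceil$ independent anchors $Z_1,\dots,Z_K$ from $\rho$, using the shared seed described in Appendix A.4. Return
$$\widehat P=\operatorname{Round}(\theta\widehat Q),\qquad\widehat Q=\frac{\|Q\|_1}{K}\sum_{\ell=1}^KJ(\cdot,\cdot\mid Z_\ell).\tag{4}$$

## 4. Related Work

**Transport with anchors:** Forrow et al. (2019), Lin et al. (2021) and Scetbon and Cuturi (2022) study approximation and sampling errors of low-rank objectives. Schmidt et al. (2026) reduce their approximate minimization to clustering. We study the stability of the plan. Step (4) uses the representation of a Gaussian kernel by positive features, as in Scetbon and Cuturi (2020).

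**Stability of plans:** Quantitative stability of exact solutions requires regularity of a marginal and is typically of Hölder type (Delalande and Mérigot, 2023; Ford, 2026; OpenAI, 2026). Entropic plans are Lipschitz in $W_1$ with a constant exponential in $1/\eta$ (Deligiannidis et al., 2024).

The closest work is Eckstein and Nutz (2022). For bounded Lipschitz costs, their Theorems 3.11 and 3.13 and Remark 3.14 give a change of order $\sqrt{\delta/\eta}$ under outliers, and of order $\delta/\eta$ under displacements of size at most $\delta$. Both give tolerance of order $\eta$. Divol et al. (2024) obtain a constant of order $1/\eta$ for entropic maps, and González-Sanz and Nutz (2026) treat quadratic regularization. These results analyze a fixed regularizer. Bogachev and Popova (2021) show that $\varepsilon$-optimal plans can be selected continuously. Our results give a quantitative form of that statement.

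**Outliers and sensitivity:** Relaxed marginals are a standard way to make the transport *value* robust (Balaji et al., 2020; Nietert et al., 2022). Yoshida and Zhang (2025) use entropy to stabilize fractional matchings, and bound the effect of deleting one edge from an $n$-vertex graph by $\widetilde O(\sqrt n)$ at fixed accuracy.

**Origin of the techniques:** The truncation in Theorem 1 follows the treatment of elliptic equations with measure data by Boccardo and Gallouët (1989). The displacement in (3) is a Moreau-type regularization, related to the metric extrapolation of Gallouët et al. (2025). The grid in Theorem 4 is inspired by the induced-matching construction of Fischer et al. (2002). The bound for noise in that theorem is a standard hypercube argument.

## 5. Theoretical Analysis

All proofs are in Appendix A.

**Robustness to outliers:** Let $\Psi(t)=t\log(e/t)$ for $0<t\le1$, with $\Psi(0)=0$ and $\Psi(t)=1$ for $t\ge1$.

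**Theorem 1.** *Rule A is $(k,\varepsilon)$-accurate. If $\delta=\|\mu-\mu'\|_1+\|\nu-\nu'\|_1$, its plans satisfy*
$$\|P-P'\|_1\lesssim\Psi(L\delta).$$
*For finite $k$ and $M=\log k$, the same statement holds on arbitrary spaces for every fixed cost function with values in $[0,1]$.*

The proof separates the points according to how much their potentials change. Those whose potential changes by more than $h$ have mass $O(\tau\delta/h)$. Among the others, the squared relative change of the plan is $O(h\delta/\eta)$. The geometric mean of these quantities is of order $\delta\sqrt{\tau/\eta}=40L\delta$, whatever the value of $h$.

**Robustness to noise:**

**Theorem 2.** *Rule B is $(k,\varepsilon)$-accurate, and its plans satisfy*
$$\mathsf H(P,P')\lesssim L\,\big(\mathsf H(\mu,\mu')+\mathsf H(\nu,\nu')\big).$$
*In particular, $\omega_{\rm noise}(\delta)\lesssim L\delta$.*

**Number of anchors:**

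**Theorem 3.** *For the quadratic cost on $B$, the sampled versions (4) of Rules A and B are $(k,\varepsilon)$-accurate. Their plans have transport rank at most $e^{O(M/\varepsilon)}$, which is at most $k^{O(1/\varepsilon)}$. For Rule A, with $\delta$ as in Theorem 1,*
$$\mathbb E\|\widehat P-\widehat P'\|_1\lesssim\Psi(L\delta).$$
*For Rule B,*
$$\mathbb E\,W_1(\widehat P,\widehat P')\lesssim L\,\big(\mathsf H(\mu,\mu')+\mathsf H(\nu,\nu')\big).$$

**Limits for every method:** Put $M_0=\min\{\log k,d\}$.

**Theorem 4.** *There are universal constants $c,C>0$ such that every $(k,\varepsilon)$-accurate rule in $\mathbb R^d$ satisfies the following for all $\delta>0$.*

*(a) If $\varepsilon\le10^{-4}$ and $M_0\ge C\log(1/\varepsilon)$, then*
$$\omega_{\rm out}(\delta)\ge c\min\Big\{1,\ \frac\delta\varepsilon\sqrt{\frac{M_0}{\log(M_0/\varepsilon)}}\Big\}.$$

*(b) If $\varepsilon\le1/16$ and $M_0\ge3$, then*
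$$\omega_{\rm noise}(\delta)\ge c\min\Big\{1,\ \frac\delta\varepsilon\sqrt{M_0}\Big\}.$$

These bounds hold in the weak metric $W_1$, so measuring the plan more leniently than in Theorems 1 and 2 does not avoid them. Since $W_1\le3\mathsf H\le3W_2$, part (b) shows that the Lipschitz constant in Theorem 2 is optimal up to a constant when $\varepsilon\le1/16$ and $d\ge\log k\ge3$. Combining the upper and lower bounds gives the following.

**Corollary 1.** *Fix a threshold $\zeta\in(0,c)$, and assume the conditions of both parts of Theorem 4. Up to constants depending only on $\zeta$, the best tolerance of a $(k,\varepsilon)$-accurate rule lies between the following bounds.*

| Benchmark | Perturbation | Achieved | Cannot be exceeded |
|---|---|---|---|
| $k$ anchors, $d\ge\log k$ | outliers | $\varepsilon/\sqrt{\log k}$ | $\varepsilon\sqrt{\log(\varepsilon^{-1}\log k)/\log k}$ |
| $k$ anchors, $d\ge\log k$ | noise | $\varepsilon/\sqrt{\log k}$ | $\varepsilon/\sqrt{\log k}$ |
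| OT in $\mathbb R^d$ | outliers | $\varepsilon/\sqrt{d\log(9/\varepsilon)}$ | $\varepsilon\sqrt{\log(d/\varepsilon)/d}$ |
| OT in $\mathbb R^d$ | noise | $\varepsilon/\sqrt{d\log(9/\varepsilon)}$ | $\varepsilon/\sqrt d$ |

Thus no method for near-optimal transport has a dimension-free tolerance. Competing only with $k$-anchor plans removes the dependence on dimension, and $\log k$ takes its place.

**Comparison with existing rules:** Neither exact anchor optimization nor a sharper analysis of the balanced Sinkhorn plan can give Theorem 1.

**Proposition 1.** *Let $k$ be finite.*

*(a) If $d\ge k+2$, every rule that returns a minimizer for $\mathrm{OT}_k$ has $\omega_{\rm out}(2/k)\gtrsim1$. The same holds for unregularized LOT with $k$ anchors on each side and squared Euclidean costs.*

*(b) Let $\varepsilon\le1/8$, let $A=\varepsilon^{-1}\log k$ exceed a universal constant, and let $d\ge k+A$. If the balanced entropic plan at a fixed temperature is $(k,\varepsilon)$-accurate, then $\omega_{\rm out}(\delta)\gtrsim1$ for some $\delta\lesssim(\log A)/A$.*

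## 6. Discussion

We determined how much noise an accurate transport plan can withstand, and nearly determined how many outliers it can withstand. In both cases the relevant quantity is the square root of the logarithm of the number of anchors.

Three questions remain open. First, the outlier bounds differ by a factor $\sqrt{\log(\varepsilon^{-1}\log k)}$, and Theorem 1 has an additional logarithm for very small $\delta$. Second, we use different rules for outliers and for noise, and we do not know whether one rule can attain both tolerances. Third, our plans use $k^{O(1/\varepsilon)}$ anchors, and we make no claim for plans with exactly $k$. We have not optimized constants or run experiments.

# Appendix

## A. Detailed proofs

We write $\lambda=\sqrt{\tau/\eta}=40L$ and $\mathrm{KL}(p\|q)=\sum(p\log(p/q)-p+q)\ge0$. Note that $\eta\le1$ and $\tau\ge200$.

### A.1 Preliminary lemmas

**Lemma 1.** *There is a plan $\pi$ with $\operatorname{cost}(\pi)\le\mathrm{OT}_k+\varepsilon/2$ and $\mathrm{KL}(\pi\|a\otimes b)\le M$.*

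*Proof.* Under a plan of transport rank $r$, the variables $X$ and $Y$ are independent given an $r$-valued variable. Their mutual information, which equals $\mathrm{KL}(\pi\|a\otimes b)$, is therefore at most $\log r$. This proves the case $M=\log k$, for any cost.

Otherwise, partition $B$ into at most $(9/\varepsilon)^d$ cells of diameter at most $\varepsilon/4$. In an optimal plan, resample $X$ conditionally on its cell, independently of $Y$. The new plan has transport rank at most $(9/\varepsilon)^d$. Its cost is larger by at most $\varepsilon/2$, since the cost is $2$-Lipschitz in $x$. ∎

**Lemma 2.** *If $S$ is rounded to marginals $(a,b)$ and $S'$ to $(a',b')$, and $\delta=\|a-a'\|_1+\|b-b'\|_1$, then*
$$\|\operatorname{Round}(S)-\operatorname{Round}(S')\|_1\le16\|S-S'\|_1+10\delta .$$
*Rounding increases the transport rank by at most one.*

*Proof.* The radial retraction $s\mapsto s\min(1,t/\|s\|_1)$ is $2$-Lipschitz in $s$ and $1$-Lipschitz in $t$. After the two scaling steps, the matrices therefore differ by at most $e:=4\|S-S'\|_1+2\delta$. Next,
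$$\Big\|\frac{pq^\top}{\|p\|_1}-\frac{p'q'^\top}{\|p'\|_1}\Big\|_1\le\|p-p'\|_1+2\|q-q'\|_1\le3e+2\delta,$$
where we used $\|p\|_1=\|q\|_1$ and $\|p'\|_1=\|q'\|_1$. The total is at most $4e+2\delta$. Scaling rows and columns does not increase the number of nonnegative rank-one terms, and the last step adds one. ∎

**Lemma 3.** *System (2) has a unique solution, and $|f_i|,|g_j|\le3$. The row and column sums of $\theta Q$ are at most $a$ and $b$, with deficits satisfying*
$$\frac1{2\tau}\le\frac{p_i}{a_i},\ \frac{q_j}{b_j}\le\frac7\tau.\tag{5}$$
*For every plan $\pi$,*
$$\langle\mathbf C,\operatorname{Round}(\theta Q)\rangle\le\langle\mathbf C,\pi\rangle+\eta\,\mathrm{KL}(\pi\|a\otimes b)+7/\tau.\tag{6}$$

*Proof.* System (2) is the first-order condition for
$$-\tau\sum_ia_ie^{-f_i/\tau}-\tau\sum_jb_je^{-g_j/\tau}-\eta\sum_{ij}Q_{ij}.$$
This function is strictly concave and tends to $-\infty$ at infinity, which gives existence and uniqueness.

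The row equation reads
$$(1/\eta+1/\tau)f_i=-\log\sum_jb_je^{(g_j-\mathbf C_{ij})/\eta}.$$
Hence $\max f-\min f\le1$, and likewise for $g$. Put $t=-\tau\log\|Q\|_1$. Summing the marginal equations shows that $t\in[\min f,\max f]$ and $t\in[\min g,\max g]$. Therefore $f_i+g_j-\mathbf C_{ij}\in[2t-3,2t+2]$ for all $i,j$. By the formula for $Q$, the number $\eta\log\|Q\|_1=-\eta t/\tau$ lies in the same interval. This gives $-1\le t\le3/2$, so $|f_i|,|g_j|\le3$.

Since $p_i/a_i=1-e^{-(4+f_i)/\tau}$, and similarly for $q_j$, (5) follows.

Finally, (2) is also the first-order condition for the convex function
$$S\mapsto\langle\mathbf C,S\rangle+\eta\,\mathrm{KL}(S\|a\otimes b)+\tau\,\mathrm{KL}(S\mathbf 1\|a)+\tau\,\mathrm{KL}(S^\top\mathbf 1\|b)$$
at $S=Q$. Comparing with $S=\pi$ gives $\langle\mathbf C,Q\rangle\le\langle\mathbf C,\pi\rangle+\eta\,\mathrm{KL}(\pi\|a\otimes b)$. Rounding $\theta Q$ adds mass at most $7/\tau$, which proves (6). ∎

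We will repeatedly use $1/2\le e^{-f_i/\tau},e^{-g_j/\tau}\le2$.

We may also split an atom into several atoms at the same location. Giving each piece the original potential solves (2) again, so by uniqueness the resulting measure is unchanged. The same holds for (3), with each piece keeping its displaced point. The corresponding rows or columns are proportional, so splitting also commutes with rounding and with (4).

### A.2 Proof of Theorem 1

By Lemmas 1 and 3,
$$\operatorname{cost}(P)\le\mathrm{OT}_k+\varepsilon/2+\eta M+7/\tau\le\mathrm{OT}_k+3\varepsilon/4.$$

For stability we prove
$$\|Q-Q'\|_1\lesssim\Psi(\lambda\delta).\tag{7}$$
The theorem then follows from Lemma 2, since $\Psi(40t)\le40\Psi(t)$ and $\delta\lesssim\Psi(L\delta)$. By symmetry and the triangle inequality, assume $\nu=\nu'$. We may also assume $0<\lambda\delta\le1$, since $\|Q-Q'\|_1\le4$.

*Step 1: the difference equations.* Split the atoms so that the common part $\min(\mu,\mu')$ has its own rows, with weights $a_i$. The remaining rows of $Q$ and $Q'$ together carry mass at most $2\delta$. For common rows $i$ and all columns $j$, put
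$$\phi_i=f_i'-f_i,\qquad\psi_j=g_j-g_j',\qquad\Delta_{ij}=Q_{ij}'-Q_{ij}.$$
All sums over $i$ below run over common rows. We have $\log(Q'_{ij}/Q_{ij})=(\phi_i-\psi_j)/\eta$, so $\Delta_{ij}$ has the sign of $\phi_i-\psi_j$.

Subtracting the marginal equations and applying the mean value theorem gives
$$\sum_j\Delta_{ij}=-\kappa_ia_i\phi_i,\qquad\sum_i\Delta_{ij}=\tilde\kappa_jb_j\psi_j-e_j .$$
Here $\kappa_i,\tilde\kappa_j\ge1/(2\tau)$. The vector $e$ is the contribution of the remaining rows, so $\|e\|_1\le2\delta$.

*Step 2: truncation.* Let $T_h(t)=\max(-h,\min(t,h))$. Multiply the row equations by $T_h(\phi_i)$ and the column equations by $T_h(\psi_j)$, then sum and subtract. This yields
$$\sum_{ij}\Delta_{ij}\big(T_h(\phi_i)-T_h(\psi_j)\big)+\frac1{2\tau}\Big(\sum_ia_i\phi_iT_h(\phi_i)+\sum_jb_j\psi_jT_h(\psi_j)\Big)\le2h\delta.\tag{8}$$
Every summand on the left is nonnegative. Dividing by $h$ and letting $h\to0$ gives
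$$\sum_ia_i|\phi_i|+\sum_jb_j|\psi_j|\le4\tau\delta.$$

Put $w_{ij}=Q_{ij}+Q_{ij}'$ and $z_{ij}=\max(|\phi_i|,|\psi_j|)$. The row and column sums of $w$ are at most $4a_i$ and $4b_j$. Markov's inequality gives
$$\sum_{z_{ij}>h}w_{ij}\le\frac{16\tau\delta}{h}.\tag{9}$$
When $z_{ij}\le h$, the truncations in the $(i,j)$ term of (8) have no effect. Using $(s-t)\log(s/t)\ge2(s-t)^2/(s+t)$, we obtain
$$\sum_{z_{ij}\le h}\frac{\Delta_{ij}^2}{w_{ij}}\le\frac{h\delta}{\eta}.\tag{10}$$

*Step 3: summing over scales.* By Cauchy–Schwarz, (9) and (10), for every $h>0$,
$$\sum_{h/2<z_{ij}\le h}|\Delta_{ij}|\le\sqrt{\frac{32\tau\delta}{h}\cdot\frac{h\delta}\eta}\le6\lambda\delta .$$
Let $h_0=\sqrt{\tau\eta}$ and $s=\lceil\log_2(1/(\lambda\delta))\rceil$. By (9), the entries with $z_{ij}>h_0$ contribute at most $16\lambda\delta$. By (10) and $\sum w_{ij}\le4$, those with $z_{ij}\le2^{-s}h_0$ contribute at most
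$$2\sqrt{2^{-s}\lambda\delta}\le2\lambda\delta.$$
There are $s$ dyadic ranges in between. Including the remaining rows,
$$\|Q-Q'\|_1\le(20+6s)\lambda\delta,$$
which proves (7). When $M=\log k$, the argument uses only that the cost has values in $[0,1]$. ∎

### A.3 Proof of Theorem 2

*Step 1: the maximizer.* The function (3) has a negative definite Hessian and tends to $-\infty$ at infinity. It therefore has a unique maximizer. By the implicit function theorem, this maximizer depends smoothly on the points and the positive weights.

Put $r_i=e^{-f_i/\tau}$. The first-order conditions in $f_i$ and $u_i$ are
$$\sum_jQ_{ij}=a_ir_i,\qquad\tau a_i(u_i-x_i)+\sum_jQ_{ij}(u_i+v_j)=0.\tag{11}$$
The column conditions are analogous. Thus
$$(\tau+r_i)u_i=\tau x_i-r_i\bar v_i,$$
where $\bar v_i$ is a convex combination of the $v_j$. Applying this identity, or its column analogue, to the displaced point of largest norm shows that all $u_i$ and $v_j$ lie in $B$.

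Hence $(f,g)$ solves (2) for $\mathbf C_{ij}=1-|u_i+v_j|^2\in[0,1]$, and Lemma 3 applies. It follows that $|u_i-x_i|,|v_j-y_j|\le2/\tau$. The matrix $\mathbf C$ is therefore within $8/\tau$, entrywise, of $1-|x_i+y_j|^2$. Lemma 1 and (6) give
$$\operatorname{cost}(P)\le\mathrm{OT}_k+\varepsilon/2+\eta M+23/\tau\le\mathrm{OT}_k+3\varepsilon/4.$$

*Step 2: an energy estimate.* Let the data vary smoothly, with $\dot a_i=\alpha_ia_i$ and $\dot b_j=\beta_jb_j$. Define
$$\Gamma=\sum_ia_i(\alpha_i^2+|\dot x_i|^2)+\sum_jb_j(\beta_j^2+|\dot y_j|^2).$$
Then $\dot Q_{ij}=Q_{ij}\sigma_{ij}$, where
$$\sigma_{ij}=\alpha_i+\beta_j+s_{ij},\qquad\eta s_{ij}=\dot f_i+\dot g_j+2\langle u_i+v_j,\dot u_i+\dot v_j\rangle .$$
Put $\xi_i=\dot x_i-\alpha_i(u_i-x_i)$. Differentiating (11) gives
$$\sum_jQ_{ij}\sigma_{ij}=a_ir_i(\alpha_i-\dot f_i/\tau),$$
$$\sum_jQ_{ij}\sigma_{ij}(u_i+v_j)=-\tau a_i(\dot u_i-\xi_i)-\sum_jQ_{ij}(\dot u_i+\dot v_j).$$
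Multiply the first identity by $\dot f_i$, and take the inner product of the second with $2\dot u_i$. Sum over $i$ and add the corresponding column identities. The result is
$$\eta\sum_{ij}Q_{ij}\sigma_{ij}s_{ij}+2\sum_{ij}Q_{ij}|\dot u_i+\dot v_j|^2=\sum_ia_i\Big[r_i\alpha_i\dot f_i-\frac{r_i\dot f_i^2}\tau+2\tau\langle\xi_i-\dot u_i,\dot u_i\rangle\Big]+(\text{column terms}).$$

By Young's inequality, the bracket is at most
$$\frac{\tau r_i\alpha_i^2}2-\frac{r_i\dot f_i^2}{2\tau}+\frac\tau2|\xi_i|^2\le2\tau(\alpha_i^2+|\dot x_i|^2)-\frac{\dot f_i^2}{4\tau}.$$
On the left, $\sigma_{ij}s_{ij}\ge\frac12\sigma_{ij}^2-\frac12(\alpha_i+\beta_j)^2$, and $\sum_{ij}Q_{ij}(\alpha_i+\beta_j)^2\le4\Gamma$. We conclude that
$$\frac\eta2\sum_{ij}\frac{\dot Q_{ij}^2}{Q_{ij}}+2\sum_{ij}Q_{ij}|\dot u_i+\dot v_j|^2+\frac1{4\tau}\Big(\sum_ia_i\dot f_i^2+\sum_jb_j\dot g_j^2\Big)\le4\tau\Gamma.\tag{12}$$

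*Step 3: rounding.* For a positive array $S$, write $\mathcal I(S)=\sum\dot S^2/S$. This quantity is subadditive by Cauchy–Schwarz. Equation (12) gives $\mathcal I(Q)\le8\lambda^2\Gamma$.

We have $P=\theta Q+pq^\top/\|p\|_1$, where $p_i=a_i(1-\theta r_i)$. Hence
$$\dot p_i=\alpha_ip_i+a_i\theta r_i\dot f_i/\tau.$$
By (5) and (12),
$$\mathcal I(p)\le2\sum_ia_i\alpha_i^2+\frac4\tau\sum_ia_i\dot f_i^2\lesssim\tau\Gamma.$$
The same bound holds for $q$. Since $\mathcal I(\|p\|_1)\le\mathcal I(p)$, logarithmic differentiation gives
$$\mathcal I\big(pq^\top/\|p\|_1\big)\le6\,\mathcal I(p)+3\,\mathcal I(q)\lesssim\tau\Gamma.$$
As $\tau\le\lambda^2$, we obtain $\mathcal I(P)\lesssim\lambda^2\Gamma$.

*Step 4: integration.* Fix representations of $(\mu,\mu')$ and $(\nu,\nu')$ as in (1), and let $E^2$ be the sum of the two resulting values. Interpolate the points linearly. Interpolate the weights by
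$$a_i(t)=\frac{\bar a_i(t)^2}{|\bar a(t)|^2},\qquad\bar a(t)=(1-t)\sqrt a+t\sqrt{a'},$$
and likewise for $b$. Since $|\bar a(t)|^2\ge1/2$,
$$\sum_ia_i(t)\alpha_i^2\le8|\sqrt a-\sqrt{a'}|^2,\qquad a_i(t)\le2(a_i+a_i').$$
Also $a_i+a_i'=(\sqrt{a_i}-\sqrt{a_i'})^2+2\sqrt{a_ia_i'}$ and $|x_i-x_i'|\le1$. Therefore $\Gamma\le10E^2$ along the path. Integrating,
$$\sum_{ij}\Big(\sqrt{P_{ij}}-\sqrt{P_{ij}'}\Big)^2\le\frac14\int_0^1\mathcal I(P)\,dt\lesssim\lambda^2E^2 .$$
Finally, Cauchy–Schwarz gives $\sum_j\sqrt{P_{ij}P_{ij}'}\le\sqrt{a_ia_i'}$, and similarly for columns. The displacement term in $\mathsf H^2(P,P')$ is thus at most $E^2$. Taking the infimum over representations completes the proof. ∎

### A.4 Proof of Theorem 3

*Rank.* For both rules, $Q_{ij}$ equals $e^{-|u_i-v_j|^2/\eta}$ times a function of $i$ and a function of $j$. The identity
$$|u-v|^2+4\Big|z-\frac{u+v}2\Big|^2=2|z-u|^2+2|z-v|^2$$
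shows that $J(\cdot,\cdot\mid z)$ is a product measure for each $z$. By Lemma 2, $\widehat P$ has transport rank at most $K+1$. Since $8/\eta=64M/\varepsilon$ and $M\ge\log2$, this is at most $e^{O(M/\varepsilon)}$.

*Accuracy.* The matrix $\widehat Q$ is unbiased for $Q$. The means of the Gaussians $G_{ij}$ lie in $B$, and $\rho$ is a mixture of these Gaussians. Convexity of $t\mapsto1/t$ gives
$$\int\frac{G_{ij}^2}\rho\le\max_{i'j'}\int\frac{G_{ij}^2}{G_{i'j'}}\le e^{8/\eta}.$$
Hence $\operatorname{Var}(\widehat Q_{ij})\le Q_{ij}^2e^{8/\eta}/K$. Since $\theta\|Q\|_1\le1$, Lemma 2 yields
$$\mathbb E\|\widehat P-P\|_1\le\frac{16e^{4/\eta}}{\sqrt K}\le\frac\varepsilon4.$$
The unsampled rules have excess cost at most $3\varepsilon/4$, so the sampled rules are accurate.

*The shared seed.* We use standard correlated sampling (see Angel and Spinka, 2019). For each $\ell$, take an independent unit-rate Poisson process of points $(z,h,t)\in\mathbb R^d\times\mathbb R_+^2$. Let $Z_\ell$ be the $z$-coordinate of the point with least $t$ among those with $h\le\rho(z)$. Then $Z_\ell$ has density $\rho$.

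For two densities $\rho$ and $\rho'$, consider the event that the first point below $\max(\rho,\rho')$ is also below $\min(\rho,\rho')$. Its probability is at least $1-\|\rho-\rho'\|_1$. On this event $Z_\ell=Z_\ell'$, and their common value has subdensity at most $\rho$.

Let $\bar J=J/\|Q\|_1$, with norms taken over $(i,j,z)$. Then
$$\mathbb E\|J(\cdot\mid Z_\ell)-J'(\cdot\mid Z_\ell')\|_1\le2\|\rho-\rho'\|_1+\int\rho(z)\,\|J(\cdot\mid z)-J'(\cdot\mid z)\|_1\,dz\le4\|\bar J-\bar J'\|_1 .$$
Since $\|Q\|_1\|\bar J-\bar J'\|_1\le2\|J-J'\|_1$, we get $\mathbb E\|\widehat Q-\widehat Q'\|_1\le9\|J-J'\|_1$. By Lemma 2,
$$\mathbb E\|\widehat P-\widehat P'\|_1\lesssim\|J-J'\|_1+\|a-a'\|_1+\|b-b'\|_1.\tag{13}$$

*Stability.* For Rule A, index the rows and columns by the unions of the supports. The density $G_{ij}$ is the same for both inputs, so $\|J-J'\|_1=\|Q-Q'\|_1$. Now apply (7).

For Rule B, use the common indices and the path from Step 4 of Appendix A.3. We have $\|\dot G_{ij}\|_1\le\sqrt{2/\eta}\,|\dot u_i+\dot v_j|$. Cauchy–Schwarz and (12) give $\|\dot J\|_1\lesssim\lambda\sqrt\Gamma$. The right side of (13) is therefore $O(\lambda E)$.

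This compares the two matrices on their common indices. Moving the points to their new locations costs at most
$$\sum_ia_i|x_i-x_i'|+\sum_jb_j|y_j-y_j'|\lesssim E$$
in $W_1$. Take the infimum over representations. ∎

### A.5 Proof of Theorem 4

We begin with three reductions.

*Averaging.* Replace a randomized rule by its expected plan. This preserves accuracy and, by convexity of $W_1$, does not increase either modulus. Our measures will have at most $k$ atoms, so $\mathrm{OT}_k=\mathrm{OT}$ for them.

*Labels.* By a volume argument, any set of $n$ indices can be given labels $\ell(\cdot)$ in the unit ball of $\mathbb R^{\lceil\log_2n\rceil}$ at pairwise distance at least $1/2$. Given feature vectors $F(s)$ and $\tilde F(t)$ of norm at most $1/4$, place the source and target points at
$$\big(F(s),\ \ell(s)/4,\ 0\big),\qquad\big(\tilde F(t),\ 0,\ \ell(t)/4\big).$$
These points lie in $B$. The labels add the same amount to the cost of every plan with given marginals. Projection onto the label coordinates shows that two plans, viewed as matrices on the indices, satisfy
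$$W_1(P,P')\ge\tfrac1{16}\|P-P'\|_1,\tag{14}$$
even if their feature vectors differ.

*Subdivision.* Suppose that two inputs at distance at most $\delta_0$ have plans at distance at least $c_0$. Join the inputs by mixing the measures in part (a), or by moving the points linearly in part (b). Divide this path into $\lceil\delta_0/\delta\rceil$ equal steps. One step shows that
$$\omega(\delta)\ge\frac{c_0}2\min\{1,\delta/\delta_0\}.$$
It therefore suffices to find one such pair for each part.

For $w\in\{\pm1\}^N$, let $w^i$ denote $w$ with coordinate $i$ flipped.

**Part (a).** The idea is to hide $N$ bits in the direction of a small translation. An accurate plan must reveal a constant fraction of this information, although each bit affects very little mass.

*Step 1: the instances.* Let $N\ge2500$, and put
$$R=\Big\lfloor\frac{\sqrt N}{1000\varepsilon}\Big\rfloor.$$
Then $R\ge2\sqrt N$ and $R\ge\sqrt N/(2000\varepsilon)$. On both sides, use the index set $\mathcal G=\{0,\dots,R+1\}^N$, of size $n=(R+2)^N$. Let $\mu$ be uniform on $U=\{1,\dots,R\}^N$, and let $\nu_w$ be uniform on $U+w$. Then
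$$\|\nu_w-\nu_{w^i}\|_1=\frac4R\le\frac{8000\,\varepsilon}{\sqrt N}.\tag{15}$$

The Gaussian kernel is positive definite, so $\mathcal G$ embeds in a Hilbert space with squared distances $2(1-e^{-\varepsilon|s-t|^2/N})$. By Johnson and Lindenstrauss (1984), any $n$ points of a Hilbert space embed in dimension $O(\log n)$ with each squared distance multiplied by a factor in $[1,2]$. Apply this embedding, move one image point to the origin, and scale by $1/8$. We obtain features $F=\tilde F$ of norm at most $1/4$ satisfying
$$\frac1{64}\min\Big\{1,\frac{\varepsilon|s-t|^2}N\Big\}\le|F(s)-F(t)|^2\le\frac1{16}\min\Big\{1,\frac{\varepsilon|s-t|^2}N\Big\}.$$
Including the labels, the dimension is at most $C_1\log n$ for a universal $C_1\ge1$.

Choose
$$N=\Big\lfloor\frac{M_0}{C_1\log(M_0/\varepsilon)}\Big\rfloor.$$
The hypothesis ensures $N\ge2500$ when $C$ is large enough. Since $\log n\le N\log(\sqrt N/\varepsilon)\le M_0/C_1$, we have $n\le k$, and the construction fits in $\mathbb R^d$.

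*Step 2: accurate plans move in direction $w$.* Let $P_w$ be the plan returned for $(\mu,\nu_w)$. Draw an index pair $(X,Y)$ from $P_w$, and put $V=Y-X$. Translation by $w$ has feature cost at most $\varepsilon/16$. Accuracy therefore gives
$$\mathbb E\min\{1,\varepsilon|V|^2/N\}\le68\varepsilon.$$
For the event $\mathcal E=\{|V|^2\le N/\varepsilon\}$, it follows that
$$\Pr(\mathcal E^c)\le68\varepsilon,\qquad\mathbb E\big[|V|^2\mathbf 1_{\mathcal E}\big]\le68N.\tag{16}$$

Let $S=\langle w,X-\mathbb EX\rangle$ and $h=R\sqrt N$. Then $\operatorname{Var}S\le h^2/12$ and $N\le h/2$. Because $Y$ has the law of $X+w$, the variable $S+\langle w,V\rangle$ has the law of $S+N$. With the truncation $T_h$ from Appendix A.2, Chebyshev's inequality gives
$$\mathbb E\big[T_h(S+\langle w,V\rangle)-T_h(S)\big]=\mathbb E\big[T_h(S+N)-T_h(S)\big]\ge N\Pr(|S|\le h/2)\ge\frac{2N}3 .$$
The event $\mathcal E^c$ contributes at most $136\varepsilon h\le N/6$ to the left side. The function $T_h$ is nondecreasing and $1$-Lipschitz, so
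$$\mathbb E\big[\langle w,V\rangle_+\mathbf 1_{\mathcal E}\big]\ge N/2.$$
Define $Z=\langle w,V\rangle/|V|$, with $Z=0$ when $V=0$. Cauchy–Schwarz and (16) now give, for every $w$,
$$\mathbb EZ^2\ge\frac{(N/2)^2}{68N}=\frac N{272}.\tag{17}$$

*Step 3: the plan reveals $w$.* Let $w$ be uniform, and let $I$ be the mutual information between $w$ and $(X,Y)$. If $w$ were independent of $(X,Y)$, then $Z$ would be subgaussian with variance proxy $1$, and so $\mathbb Ee^{Z^2/4}\le\sqrt2$. The variational formula for relative entropy and (17) yield
$$I\ge\frac N{1088}-\log\sqrt2\ge\frac N{2000}.$$

The logarithmic Sobolev inequality on the cube (Gross, 1975) states that, for every real function $\varphi$,
$$\mathbb E[\varphi^2\log\varphi^2]-\mathbb E[\varphi^2]\log\mathbb E[\varphi^2]\le\frac12\sum_{i=1}^N\mathbb E\big(\varphi(w)-\varphi(w^i)\big)^2.$$
Apply it to $\varphi(w)=\sqrt{P_w(s,t)}$ and sum over $(s,t)$. The left sides sum to $I$. Since $(\sqrt p-\sqrt q)^2\le|p-q|$,
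$$\frac N{2000}\le I\le\frac12\sum_{i=1}^N\mathbb E\|P_w-P_{w^i}\|_1 .$$
Thus $\|P_w-P_{w^i}\|_1\ge10^{-3}$ for some $w$ and $i$. Equations (14) and (15), followed by subdivision, prove (a).

**Part (b).** Let $N=\lfloor M_0/3\rfloor$. Use uniform weights on $\{\pm1\}^N$ on both sides, with features
$$F_w(s)=\frac{4\varepsilon\,(s\circ w)}{\sqrt N},\qquad\tilde F(t)=\frac t{4\sqrt N},$$
where $\circ$ is the coordinatewise product. The construction uses $2^N\le k$ points on each side and $3N\le d$ dimensions.

Up to terms fixed by the marginals, the cost of a pair is $-2\varepsilon\langle w,s\circ t\rangle/N$. The matching $t=s\circ w$ attains $-2\varepsilon$. Put $m_i(w)=\mathbb E_{P_w}[s_it_i]$. Accuracy implies
$$\frac1N\sum_iw_im_i(w)\ge\frac12.$$
Averaging over $w$ and pairing $w$ with $w^i$, we find $w$ and $i$ such that $|m_i(w)-m_i(w^i)|\ge1$. Hence $\|P_w-P_{w^i}\|_1\ge1$.

Between these two inputs, every source point moves by exactly $8\varepsilon/\sqrt N$. Equation (14) and subdivision prove (b). ∎

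### A.6 Proof of Proposition 1

Let $e_0,\dots,e_{n+1}$ be orthonormal. Let $\mu$ be uniform on the points $x_i=e_i/2$ for $1\le i\le n$, and put
$$y_j=\frac{e_j+e_{j+1}}{2\sqrt2}.$$
Let $\nu$ be uniform on $y_1,\dots,y_n$, and let $\nu'$ be uniform on $y_0,\dots,y_{n-1}$. Then $\|\nu-\nu'\|_1=2/n$.

The cost takes its minimum value when $j-i\in\{-1,0\}$ and is larger by at least $1/3$ otherwise. Both targets admit a matching using only minimum-cost pairs. A plan with excess cost at most $1/(24n)$ therefore puts mass at most $1/(8n)$ on the other pairs.

The marginals force $\mathbb E(j-i)=0$ for $\nu$ and $\mathbb E(j-i)=-1$ for $\nu'$. Since $|j-i|\le n$, such plans give the event $\{j=i-1\}$ probability at most $1/8$ for $\nu$ and at least $7/8$ for $\nu'$. Distinct pairs $(x_i,y_j)$ are at distance at least $1/2$, so the two plans are at $W_1$-distance at least $3/8$.

For (a), take $n=k$. Minimizers for $\mathrm{OT}_k$ are then exactly optimal. The LOT objective is the sum of the squared costs of its three stages, and the induced plan costs at most three times this sum. Placing the anchors at the trisection points of an optimal matching gives objective value $\mathrm{OT}/3$. Hence every minimizing LOT plan is also exactly optimal.

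For (b), let $\eta_0$ be the temperature. First take source and target to be uniform on $k$ orthogonal vectors of squared norm $2\varepsilon$. By symmetry, the entropic plan has off-diagonal mass $t/(1+t)$, where $t=(k-1)e^{-4\varepsilon/\eta_0}$. Accuracy forces $t\le1/3$, and hence $\eta_0\le4/A$.

On the chain above, the entropic plan has excess cost at most $\eta_0\log n$. Choose the largest $n$ with $n\log n\le A/96$. The excess cost is then at most $1/(24n)$, the chain fits in $\mathbb R^d$, and $2/n\lesssim(\log A)/A$. ∎
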